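# Discriminative Structure Learning of Bayesian Network Classifiers Is Hard Even When a Tree Fits Perfectly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the structure of a Bayesian Network Classifier (BNC) can be learned in polynomial time when the score is the conditional loglikelihood. Suppose that a data set with $n$ binary attributes is fitted perfectly by a Tree Augmented Naive Bayes (TAN) classifier. We prove that, for every $\epsilon>0$, it is still NP-hard to find a structure in which at most $n^{2-\epsilon}$ pairs of attributes interact, and whose loss per record is more than $\epsilon$ below that of a fair coin. The structure may otherwise be arbitrary, with interactions of any order.

The exponent 2 is optimal, because Logistic Regression (LR) on all pairs fits such data in polynomial time. In the worst case, knowing that a tree suffices is therefore of almost no use.

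It follows that the AIC and BIC scores cannot be approximated over any search space that contains the Forest Augmented Naive Bayes (FAN) structures. Unless NP = RP, TAN classifiers also cannot be PAC learned by Bayesian networks with explicit tables, whatever their graph.

## 1. Introduction

Much of the appeal of the TAN classifier (Friedman et al., 1997) comes from its learning algorithm: the tree of maximum joint likelihood is a maximum weight spanning tree (Chow & Liu, 1968). For classification one would rather maximize the conditional likelihood of the class. This raises two computational problems, namely scoring a given structure and finding a structure with a good score.

The first problem has been solved for a large class of graphs. Roos et al. (2005) showed that these graphs index the same conditional distributions as an LR model. Feelders and Ivanovs (n.d.) removed the redundant parameters from this model, and proved that the equivalence holds exactly for subperfect graphs. Their aim was efficient discriminative structure learning, and they applied the result in a hill-climbing search over FANs. This leaves open whether any efficient search can be guaranteed to find a good structure.

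In this paper we show that none can, unless P = NP. We grant the learner three concessions:

1. Some FAN fits the data perfectly.
2. The output may be any network in which at most $n^{2-\epsilon}$ pairs of attributes interact, although the FAN needs fewer than $n$.
3. With its best parameters, the output only has to beat a fair coin by $\epsilon$ in loss per record.

The problem remains NP-hard. The second concession covers all subperfect networks with up to $n^{1-\epsilon}$ parents per node, and all networks with up to $n^{1/2-\epsilon}$ parents per node, after adjusting $\epsilon$. In particular it covers every network whose tables can be written down in polynomial time. The reduction is deterministic, starts from Subset Sum, and does not use the PCP theorem.

Section 2 fixes notation. Section 3 treats the simpler task of selecting predictors for an LR model without interactions. Section 4 passes to network structures and proves the main theorem; the difficulty there is that a network can use interactions that the reduction did not intend. Earlier work is discussed in section 5, and consequences for structure search are derived in section 6. Section 7 concludes.

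## 2. Preliminaries

### 2.1. Bayesian Networks

The class variable is $X_0\in\{-1,+1\}$ and the attributes are $X_1,\dots,X_n\in\{0,1\}$. A *structure* is a directed acyclic graph $G$ on $\{0,\dots,n\}$. A classifier with structure $G$ has a strictly positive table $P(X_i\mid \mathbf X_{pa(i)})$ for each node. For a child $i$ of the class, $\phi(i)$ consists of $i$ and its attribute parents.

A structure is *subperfect* if any two nodes with a common child are adjacent or are both parents of the class. In a FAN, the class has no parents and is a parent of every attribute in use, and each attribute has at most one other parent. A TAN is a FAN whose arcs between attributes form a spanning tree.

### 2.2. Logistic Regression

The log odds of a classifier have a unique expansion

$$F(\mathbf x)=\ln\frac{P(+1\mid\mathbf x)}{P(-1\mid\mathbf x)}=\sum_{S\subseteq\{1,\dots,n\}}\beta_S\prod_{i\in S}x_i .\tag{1}$$

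Only the tables of the class and its children contribute to $F$. Hence $\beta_S=0$ unless $S$ belongs to the family $\mathcal S(G)$ of subsets of $pa(0)$ and of the sets $\phi(i)$. This family is the LR specification of Feelders and Ivanovs. For subperfect $G$, every choice of coefficients on $\mathcal S(G)$ is attained (their Theorem 2).

**Definition 1.** *The* interaction graph *$H(G)$ has the two-element sets of $\mathcal S(G)$ as its edges. A function $F$* respects *a graph $H$ on the attributes if $\beta_S=0$ whenever $S$ is not a clique of $H$.*

Every classifier with structure $G$ respects $H(G)$, whether or not $G$ is subperfect.

A data set is a list of $N$ complete records $(\mathbf x,y)$. With $\ell(t)=\ln(1+\exp(-t))$, the *loss* of $F$ is

$$L(F)=\frac1N\sum_{(\mathbf x,y)}\ell\big(yF(\mathbf x)\big).$$

The conditional loglikelihood is $-NL(F)$, and a fair coin has loss $\ln 2$. We write $L(G)$ for the infimum of the loss over classifiers with structure $G$. The function $\ell$ is positive, decreasing and convex, and it satisfies $\ell(t)>-t$ and $\ell(t)\ge\ln2-t/2$.

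**Lemma 2.** *a) If every node of $G$ has at most $k\le n$ parents, then $H(G)$ has at most $(n+1)k^2$ edges. If $G$ is also subperfect, it has at most $2nk$ edges.*

*b) Every $F$ that respects a matching is the log odds of a FAN whose arcs between attributes form that matching.*

Proof: a) The family $\mathcal S(G)$ is generated by at most $n+1$ sets of size at most $k$. In the subperfect case, each edge is an arc of $G$ or joins two parents of the class.

b) Write $F$ as a sum of functions $F_C$, one for each component $C$ of the matching, isolated attributes included. Let $\mathbf X_C$ be uniform in class $-1$, and let its distribution be proportional to $\exp F_C$ in class $+1$. Choose the prior odds to cancel the normalizing constants. $\square$

## 3. Selecting Predictors in Logistic Regression

We start from Subset Sum, which is NP-complete (Karp, 1972). An instance consists of nonnegative integers $a_0,a_1,\dots,a_T$. It is *solvable* if $\sum_{i\geq1} u_ia_i=a_0$ for some $u\in\{0,1\}^T$. By appending zeros we may assume that all $a_i<2^T$, and that $T$ exceeds any given constant.

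Fix an integer $m\ge2$ and let $T\ge 8m$. Let $h$ be the least power of two with $h\ge T^m$, let $q$ be the least power of two with $q\ge4mT^2h$, and put $K=h^m$. These numbers are polynomial in $T$, and

$$Tq\le h^3,\qquad Tq^{m+1}\le h^{m+6}.\tag{2}$$

In bounds of the form $K^{O(1)}$, the exponent does not depend on $m$.

### 3.1. A test for short lists

Let $E$ be an irreducible polynomial of degree $T$ over $\mathbb F_q$. It can be found in deterministic polynomial time (Shoup, 1990). For a *seed* $\alpha\in\mathbb F_q$ and $f\in\mathbb F_q[Y]$ of degree less than $T$, define

$$\Gamma_\alpha(f)=\big((f^{h^j}\bmod E)(\alpha)\big)_{j=0}^{m-1}\in\mathbb F_q^m .$$

**Theorem 3** (Guruswami et al., 2009, Theorem 3.3). *For every set $U$ of at most $h^m$ such polynomials, there are at least $(q-(T-1)(h-1)m)\,|U|$ distinct pairs $(\alpha,\Gamma_\alpha(f))$ with $\alpha\in\mathbb F_q$ and $f\in U$.*

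Because $h$ and $q$ are powers of two, $\Gamma_\alpha$ is additive, as observed by Cheraghchi (2009). We identify a string $u\in\{0,1\}^t$, $t\le T$, with the polynomial $\sum_i u_iY^{i-1}$.

**Lemma 4.** *Let $Z\subseteq\mathbb F_q\times\mathbb F_q^m$ with $|Z|<K$. Call $u\in\{0,1\}^t$* popular *for $Z$ if $(\alpha,\Gamma_\alpha(u))\in Z$ for at least $q/(2T)$ seeds. Fewer than $K$ strings of length $t$ are popular.*

Proof: A set of $K$ popular strings would give at most $|Z|+K(q-q/(2T))$ pairs. Since $q\geq 4T$, this is less than $K(q-q/(4T))$. Theorem 3 gives at least $K(q-q/(4T))$ pairs. $\square$

A *system* has real variables, one of which is its *root*, and inequalities of the form

$$\sum_{v\in I}v\le\sum_{v\in I'}v,$$

where $I$ and $I'$ are disjoint sets of at most two variables each. Its *size* is the number of variables plus the total number of terms. For $e>0$, an *$e$-solution* violates no inequality by more than $e$.

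We now build a system called the *test*. Let $p$ range over the first $6T^2K^2$ primes, and put

$$\sigma_p(u)=\Big(\sum_i u_i2^{i-1},\ \sum_i u_ia_i\Big)\bmod p .$$

For each $p$ and $\alpha$, the layered graph $\mathcal B_{p,\alpha}$ has vertices $(t,\sigma,\gamma)$, where $0\le t\le T$, $\sigma\in\mathbb Z_p^2$ and $\gamma\in\mathbb F_q^m$. For $t\ge1$ and $b\in\{0,1\}$ it has an arc

$$(t-1,\sigma,\gamma)\ \to\ \big(t,\ \sigma+b\,(2^{t-1},a_t),\ \gamma+b\,\Gamma_\alpha(Y^{t-1})\big).$$

A string $u$ of length $t$ thus leads from the source $(0,0,0)$ to the vertex $[u]=(t,\sigma_p(u),\Gamma_\alpha(u))$. A vertex is *accepting* if $t=T$ and the second coordinate of $\sigma$ equals $a_0$ modulo $p$.

The test has a root $r$ and a flow variable on each arc of each graph. For $1\le t\le T$ it also has capacities $g_{p,t,\sigma}$ and *inputs* $z_{t,\alpha,\gamma}$. Write $\mathrm{in}(\nu)$ and $\mathrm{out}(\nu)$ for the total flow into and out of a vertex $\nu$. We require every variable to be nonnegative, and impose the following for all $p$ and $\alpha$, and all vertices $\nu=(t,\sigma,\gamma)$ of $\mathcal B_{p,\alpha}$ with $t\geq1$:

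$$r\le\mathrm{out}(\text{source}),\qquad \mathrm{in}(\nu)\le\mathrm{out}(\nu)\ \text{ unless $\nu$ is accepting},\tag{3}$$

$$\mathrm{in}(\nu)\le g_{p,t,\sigma},\qquad \mathrm{in}(\nu)\le z_{t,\alpha,\gamma},\tag{4}$$

$$\sum_\sigma g_{p,t,\sigma}\le r.\tag{5}$$

Only (5) has too many terms. We express an inequality $g_1+\dots+g_k\le r$ through running totals, as $g_1\le\bar g_1$, $\ \bar g_{j-1}+g_j\le\bar g_j$ and $\bar g_k\le r$. The test then has size $s=K^{O(1)}$. Put $\Lambda=14TKs$.

The inputs do not depend on $p$, and the capacities do not depend on $\alpha$. The next proof uses both facts.

**Lemma 5.** *a) If the instance is solvable, the test has a 0/1 solution with $r=1$ and exactly one nonzero input for each $(t,\alpha)$.*

*b) If it is not solvable, every $e$-solution in which fewer than $K$ inputs exceed $e$ has $r\le\Lambda e$.*

Proof: a) In each graph, send one unit of flow along the path of a solution $u$. Set to 1 the capacities and inputs that belong to prefixes of $u$, set the others to 0, and fill in the running totals.

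b) Adding the inequalities for the running totals shows that (5) holds up to $se$. Replace by zero all negative values, and all inputs that do not exceed $e$. No variable changes by more than $e$, and $r$ does not decrease. All variables are now nonnegative, and (3)–(5) hold up to $e'=2se$.

Let $Z_t=\{(\alpha,\gamma):z_{t,\alpha,\gamma}\ne0\}$. Let $U_0$ contain only the empty string. For $t\ge1$, let $U_t'$ be the set of one-bit extensions of strings in $U_{t-1}$, and let $U_t$ consist of the members of $U_t'$ that are popular for $Z_t$. By Lemma 4, $|U_t|<K$ and $|U_t'|<2K$.

Consider the integers $\sum_i(u_i-u'_i)2^{i-1}$ for distinct $u,u'$ in the same $U_t'$, and the integers $\sum_iu_ia_i-a_0$ for $u\in U_T$. They are nonzero, there are fewer than $2TK^2+K$ of them up to sign, and each has at most $2T$ prime divisors. So one of our primes $p$ divides none of them. For this $p$, the map $\sigma_p$ is injective on each $U_t'$, and no string in $U_T$ leads to an accepting vertex.

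Fix $\alpha$, and let $W$ be the set of vertices $[u]$ of $\mathcal B_{p,\alpha}$ with $u\in U_0\cup\dots\cup U_T$. Then $|W|\le TK$, and $W$ contains no accepting vertex. Add the inequalities (3) over $W$. Arcs within $W$ cancel, arcs entering $W$ can be dropped from the left side, and each arc leaving $W$ ends in some $[u]$ with $u\in U_t'\setminus U_t$. Therefore

$$r\le\sum_{t=1}^T\ \sum_{u\in U_t'\setminus U_t}\mathrm{in}([u])+TKe' .$$

By (4), $\mathrm{in}([u])\le g_{p,t,\sigma_p(u)}+e'$ for every seed. Moreover $\mathrm{in}([u])\le e'$ unless $(\alpha,\Gamma_\alpha(u))\in Z_t$, which for $u\in U_t'\setminus U_t$ happens for less than a fraction $1/(2T)$ of the seeds. Average over $\alpha$, and then use injectivity and (5):

$$r\le\frac1{2T}\sum_{t=1}^T\sum_{u\in U_t'}g_{p,t,\sigma_p(u)}+3TKe'\le\frac{r+e'}2+3TKe'.$$

Hence $r\le7TKe'=\Lambda e$. $\square$

### 3.2. Composition of tests

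The test is much larger than $K$, but its number of inputs is close to $K$. Attaching further tests to the inputs makes the overhead negligible.

**Lemma 6.** *There is an absolute integer $c\ge2$ with the following property. In polynomial time one can construct a system $\Sigma$ of size at most $K^{m+c}$, and colour its variables with at most $K^c$ colours, so that no colour occurs twice in an inequality and:*

*a) if the instance is solvable, $\Sigma$ has a 0/1 solution with root 1 and at most one nonzero variable of each colour;*

*b) if it is not solvable, every $e$-solution with fewer than $K^m$ nonzero variables has root at most $K^{cm}e$.*

Proof: Let $\Sigma_0$ be a single variable. To form $\Sigma_{j+1}$, take the test and attach to each input $z$ a fresh copy of $\Sigma_j$, requiring that $z$ is at most the root of that copy. The root of $\Sigma_{j+1}$ is that of the test. Each variable of the test gets a colour of its own. A variable of colour $\chi$ in the copy attached to $z_{t,\alpha,\gamma}$ gets colour $(t,\alpha,\chi)$.

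Put $\Sigma=\Sigma_m$. By (2), its size is at most $3s(m+1)K^{m+6}$, and it uses at most $s(m+1)K^3$ colours.

For a), use Lemma 5(a) recursively in the copies attached to nonzero inputs, and set the other copies to zero.

For b), we show by induction that an $e$-solution of $\Sigma_j$ with fewer than $K^j$ nonzero variables has root at most $(2\Lambda)^je$. This is clear for $j=0$. If $\Sigma_{j+1}$ has fewer than $K^{j+1}$ nonzero variables, then fewer than $K$ attached copies contain $K^j$ or more of them. The inputs of all other copies are at most $(2\Lambda)^je+e\le2(2\Lambda)^je$. Apply Lemma 5(b) with this last number in place of $e$.

Since $s$ and $\Lambda$ are $K^{O(1)}$, one constant $c$ serves for all three bounds. $\square$

### 3.3. From inequalities to loglikelihood

A *pattern* $(Q,y)$ consists of a multiset $Q$ of *predictors* and a label $y=\pm1$. Given a weight $w(\xi)$ for each predictor $\xi$, its *margin* is $y\,w(Q)$, where $w(Q)=\sum_{\xi\in Q}w(\xi)$. For a list of patterns, $L_0(w)$ is the average of $\ell(y\,w(Q))$. This is the loss of an LR model without interactions.

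Our list will consist mostly of a single pattern, which rewards a positive weight $d$. The other patterns force the root of $\Sigma$ to be a very large multiple of $d$.

Fix $\delta\in(0,1)$ with $1/\delta$ an integer, and put $\rho=156/\delta^2$. Let $J$ be the least integer with $2^J>K^{cm}$. Add variables $d,d_0,\dots,d_J$ to $\Sigma$, each with a new colour, together with the inequalities

$$\rho d\le d_0,\qquad 4d_{j-1}\le d_j\ \ (1\le j\le J),\qquad d_J\le r,\tag{6}$$

where $r$ is the root of $\Sigma$. We read the left sides as sums over multisets. The inequality with right side $d_j$ has *level* $j$. The last one, and all inequalities of $\Sigma$, have level $J$.

Each variable $v$ gives two predictors $v^+$ and $v^-$, coloured by the colour of $v$ together with the sign. For each inequality $\sum_Iv\le\sum_{I'}v$ of level $j$, we list each of the following patterns $2^{J-j}$ times:

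$$\big(\{v^+:v\in I\}\uplus\{v^-:v\in I'\}\uplus\{d^-\},\,-1\big),\tag{7}$$

$$\big(\{v^+,v^-,d^+\},+1\big)\ \text{ for }v\in I',\qquad\big(\{d^+,d^+,d^-\},+1\big).\tag{8}$$

Since $K^{m+c}<2^J$, this gives at most $12\cdot2^J$ entries. We fill the list to length $12\cdot2^J/\delta$ with the pattern $(\{d^+\},+1)$.

For large $T$ there are at most $K^{m+c+1}$ predictors and $K^{c+1}$ colours. Every pattern has at most $\rho+2$ members, and

$$\text{a colour that occurs more than once in a pattern belongs to only one predictor.}\tag{9}$$

Call a set $\mathcal A$ of predictors *sufficient* if $\Sigma$ has a 1-solution with root at least $2^J$, in which $v=0$ whenever $v^+\notin\mathcal A$. Sufficiency can be checked by linear programming. By Lemma 6(b),

$$\text{if some sufficient set has fewer than $K^m$ elements, the instance is solvable.}\tag{10}$$

**Lemma 7.** *a) If the instance is solvable, there are integer weights of absolute value at most $\rho4^J$, with at most one nonzero weight of each colour, for which all margins are at least 1.*

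*b) If $L_0(w)<\ln2-2\delta$, then the support of $w$ is sufficient.*

Proof: a) Take $d=1$ and $d_j=\rho4^j$, and multiply the solution of Lemma 6(a) by $\rho4^J$. All inequalities hold. Put $w(v^\pm)=\pm v$.

b) Give each variable $v$ the value $w(v^+)$. We have $d>\delta$, since otherwise

$$L_0(w)\ge(1-\delta)(\ln2-\delta/2)>\ln2-2\delta .$$

Put $\lambda=12\cdot2^j/\delta$. A pattern of level $j$ has frequency at least $1/\lambda$. Since $L_0(w)<1$ and $\ell(t)>-t$, its margin is at least $-\lambda$. The patterns (8) therefore give

$$w(v^-)\ge-v-d-\lambda\ \ (v\in I'),\qquad w(d^-)\ge-2d-\lambda .$$

Substitute these bounds in the margin of (7). As $|I'|\le2$, an inequality of level $j$ is violated by at most $4(d+\lambda)\le2^j\tau$, where $\tau=52d/\delta^2$.

Now $\rho d=3\tau$, so $d_0\ge2\tau$. From $d_j\ge4d_{j-1}-2^j\tau$ we obtain $d_j\ge(4^j+2^j)\tau$ by induction, and hence $r\ge4^J\tau$. The values form a $2^J\tau$-solution of $\Sigma$. Dividing them by $2^J\tau$ gives the required 1-solution. $\square$

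## 4. Generalization to Network Structures

In this section we prove the main theorem.

**Theorem 8.** *Fix $\epsilon\in(0,1/2)$. There is a deterministic polynomial time map from Subset Sum instances to data sets, with a binary class and $n$ binary attributes, such that:*

*a) If the instance is solvable, some $F$ that respects a matching, with integer coefficients bounded by a polynomial in $n$, satisfies $yF(\mathbf x)\ge1$ on every record. In particular, some FAN and some TAN have loss 0.*

*b) If it is not solvable, every $F$ that respects a graph with at most $n^{2-\epsilon}$ edges has $L(F)\ge\ln2-\epsilon$. In particular, $L(G)\ge\ln2-\epsilon$ whenever $H(G)$ has at most $n^{2-\epsilon}$ edges.*

It is not enough to turn each predictor into a pair of attributes. A network could then single out an inconvenient record through a few extra interactions, and breaking one inequality of (6) would destroy the argument. We therefore represent each predictor by many disjoint pairs, and write each pattern in all possible ways.

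### 4.1. The general construction

Apply section 3 with $\delta\le\epsilon/4$ and $m\ge(4c+7)/\epsilon$. Put $R=K^{m+c+1}$, and number the predictors by distinct elements $\iota(\xi)\in\mathbb Z_R$. Allowing unused colours, we may assume that there are exactly $K^{c+1}$ colours.

For each colour $\chi$ and each $i\in\mathbb Z_R$ there are two attributes, $A_{\chi,i}$ and $B_{\chi,i}$. The $R$ *copies* of a predictor $\xi$ of colour $\chi$ are the pairs

$$\{A_{\chi,i},\,B_{\chi,i+\iota(\xi)}\},\qquad i\in\mathbb Z_R .$$

The copies of one predictor are disjoint, and no pair is a copy of two predictors.

There are also six *pads* $(y,j)$, with $y=\pm1$ and $j\in\{0,1,2\}$. A pad has $R$ copies, each consisting of one new attribute $C_{y,j,i}$. Thus $n=(2K^{c+1}+6)R\le K^{m+2c+3}$, and the choice of $m$ gives

$$n^{2-\epsilon}\le K^{2m-1}.\tag{11}$$

A *placement* of a pattern $(Q,y)$ chooses a copy for each member of $Q$ and for each of the pads $(y,0),(y,1),(y,2)$, with all chosen copies disjoint. It involves at most $\kappa=\rho+5$ copies. It yields four records, one for each $(b_1,b_2)\in\{0,1\}^2$:

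- the chosen $A$ attributes and the chosen copy of $(y,1)$ have value $b_1$;
- the chosen $B$ attributes and the chosen copy of $(y,2)$ have value $b_2$;
- the chosen copy of $(y,0)$ has value 1, and all other attributes have value 0;
- the class label is $y(2b_1-1)(2b_2-1)$.

The data set represents the following distribution: choose uniformly an entry of the list of patterns, then a placement, then $(b_1,b_2)$. The number of placements of a pattern is a product of at most $\kappa$ falling factorials, and so divides $\big(R(R-1)\cdots(R-\kappa+1)\big)^\kappa$. Since $\kappa$ is constant, a list of polynomial length represents the distribution exactly.

### 4.2. Existence of a perfect FAN

**Lemma 9.** *Part a) of Theorem 8 holds.*

Proof: Take $w$ from Lemma 7(a), and put

$$F=4\sum_\xi w(\xi)\sum_{i}A_{\chi(\xi),i}\,B_{\chi(\xi),i+\iota(\xi)}+\sum_{y,i}y\,\big(C_{y,0,i}-2C_{y,1,i}-2C_{y,2,i}\big),$$

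where $\chi(\xi)$ is the colour of $\xi$. At most one predictor of each colour has nonzero weight, so $F$ respects a matching. Its coefficients are $O(K^{2cm})=O(n^{2c})$.

By (9), the only copies of predictors contained in the attributes of a placement are the chosen ones. On a record of the pattern $(Q,y)$ we thus have

$$F=4b_1b_2\,w(Q)+y(1-2b_1-2b_2).$$

The product of $F$ and the class label equals 1 if $b_1b_2=0$. Otherwise it equals $4y\,w(Q)-3\ge1$.

By Lemma 2(b), all multiples of $F$ belong to one FAN structure, and their loss tends to zero. A TAN whose tree contains the matching is subperfect, so it attains these functions too. $\square$

### 4.3. Necessity of many interactions

In a sparse graph, most placements have no edge between different copies. We cannot simply discard the other placements, because the coefficients of $F$ are unbounded, and a small change of distribution could change their averages arbitrarily. The next lemma removes them while keeping the marginal distributions exactly.

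**Lemma 10.** *Let $\mu$ and $\mu'$ be distributions on finite sets $\Omega$ and $\Omega'$, and let some pairs in $\Omega\times\Omega'$ be marked as conflicts. Suppose that each point of either set conflicts with a subset of probability at most $\theta<1/2$ in the other. Then some joint distribution with marginals $\mu$ and $\mu'$ avoids all conflicts, and is pointwise at most $\mu\times\mu'/(1-2\theta)$.*

Proof: Join a source to $\Omega$ with capacities $\mu$, and $\Omega'$ to a sink with capacities $\mu'$. Join each pair $(\omega,\omega')$ that is not a conflict with capacity $\mu(\omega)\mu'(\omega')/(1-2\theta)$. We need a flow of value 1, so it suffices to show that every cut has capacity at least 1.

Let $V\subseteq\Omega$ be the part on the source side and $V'\subseteq\Omega'$ the part on the sink side, with probabilities $x$ and $x'$. The cut has capacity $2-x-x'$ plus the capacity from $V$ to $V'$. We may assume $x+x'>1$, so that $\max(x,x')>1/2$. The conflicts in $V\times V'$ then have product measure at most $\theta\min(x,x')\le2\theta xx'$. Hence the capacity from $V$ to $V'$ is at least $xx'\ge x+x'-1$. $\square$

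Put $\eta=\epsilon/(36\kappa^2)$. Call a predictor *active* in a graph $H$ if at least $\eta R$ of its copies are edges of $H$.

**Lemma 11.** *Let $T$ be large, and let $H$ have at most $n^{2-\epsilon}$ edges. Then fewer than $K^m$ predictors are active. For every $F$ that respects $H$ there are weights $w$, zero on the inactive predictors, with*

$$(1-\epsilon/2)\,L_0(w)\le L(F).$$

Proof: By (11), $H$ has fewer than $\eta^2K^{2m}/2$ edges when $T$ is large. Since $R\ge K^m$, fewer than $K^m$ predictors are active, and fewer than $\eta R$ attributes have degree above $\eta R$.

Call a copy *good* if its attributes have degree at most $\eta R$ and, in case it belongs to an inactive predictor, it is not an edge. Each predictor and each pad has at least $(1-2\eta)R$ good copies. Define $w(\xi)$ as the average of $\beta_S/4$ over the good copies $S$ of $\xi$, with $\beta$ as in (1). This is zero if $\xi$ is inactive.

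Say that two copies *conflict* if they intersect or are joined by an edge. A placement is *clean* if its copies are good and no two of them conflict. Fix a pattern $(Q,y)$.

We first construct a distribution on its clean placements. A good copy and its neighbours comprise at most $2(\eta R+1)\le4\eta R$ attributes. It therefore conflicts with at most a fraction $8\eta$ of the good copies of any given predictor or pad.

Add the copies one at a time. Suppose that those chosen so far have no conflicts, and that each is uniform on its good copies. By the union bound, Lemma 10 applies with $\theta=8\kappa\eta$ to their joint distribution and the uniform distribution on the good copies for the next position. Each step multiplies point probabilities by at most

$$\frac1{(1-2\eta)(1-16\kappa\eta)R}.$$

There are at most $R^k$ placements when $k$ copies are involved, and

$$\big((1-2\eta)(1-16\kappa\eta)\big)^\kappa\ge1-18\kappa^2\eta=1-\epsilon/2 .$$

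We thus obtain a distribution $\pi$ on clean placements with two properties. Each copy is uniform on its good copies, and $\pi$ is at most $(1-\epsilon/2)^{-1}$ times the uniform distribution on all placements.

Now take a clean placement, and let $S_1,S_2,\dots$ be its copies of predictors. Every clique of $H$ among the attributes of the placement lies within a single copy. On the four records, $F$ therefore equals an affine function of $(b_1,b_2)$ plus $b_1b_2\sum_j\beta_{S_j}$. The affine part cancels when we multiply by the class label and average over the four records. What remains is $\frac y4\sum_j\beta_{S_j}$, whose mean under $\pi$ is exactly $y\,w(Q)$.

By Jensen's inequality, $\ell(y\,w(Q))$ is at most the mean loss of $F$ under $\pi$. As $\ell$ is positive, this is at most $(1-\epsilon/2)^{-1}$ times the mean loss of $F$ on all records of the pattern. Averaging over the patterns proves the lemma. $\square$

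Proof of Theorem 8: Part a) is Lemma 9. For b), suppose that $F$ respects a graph with at most $n^{2-\epsilon}$ edges and that $L(F)<\ln2-\epsilon$. The weights of Lemma 11 satisfy

$$L_0(w)<\frac{\ln2-\epsilon}{1-\epsilon/2}<\ln2-\frac\epsilon2\le\ln2-2\delta .$$

By Lemma 7(b), the active predictors form a sufficient set. There are fewer than $K^m$ of them, so the instance is solvable by (10). $\square$

## 5. Related Work

Discriminative structure learning has mainly been approached by heuristics or exponential search. Grossman and Domingos (2004) and Pernkopf and Bilmes (2010) use greedy methods, and Carvalho et al. (2011) replace the conditional loglikelihood by a decomposable approximation. Roth and Pernkopf (2020) relax the choice of a TAN to a differentiable problem, and Peharz and Pernkopf (2012) maximize a margin score by exact search. Theorem 8 shows that no polynomial time method can have a useful worst-case guarantee for the conditional loglikelihood, unless P = NP.

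Greiner et al. (2005) prove that discriminative *parameter* learning is NP-hard with incomplete data. Chickering et al. (2004) prove that generative structure learning is NP-hard in large samples, even with a bound of three parents. Neither result concerns the choice of a TAN from complete data, where parameter learning is convex and generative structure learning is easy.

Closest in subject is the theorem of Meshi et al. (2013), that it is NP-hard to decide whether a tree-structured predictor of several output labels separates a sample. It also contrasts discriminative learning with the Chow–Liu algorithm. It requires the answer to be a tree and the fit to be exact, whereas Theorem 8 relaxes both requirements.

Closest in form are the results on variable selection. Amaldi and Kann (1998) exclude approximation of the number of nonzero variables within $2^{\log^{1-\epsilon}n}$, assuming that NP has no quasipolynomial algorithms. Foster et al. (2015) extend this to approximate least squares fits, and obtain a polynomial factor under a version of the projection games conjecture. These bounds are too weak for Theorem 8, which is why section 3 starts from Subset Sum. They also confine the learner to a given list of predictors, a restriction that Lemma 11 removes.

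Several ideas in section 3 have earlier sources. Checking a witness in one pass by fingerprints goes back to Lipton (1990) and Condon (1993). Umans (1999) obtained large approximation gaps from dispersers, Marx (2013) used hashing inside monotone circuits, and Lin and Zheng (2026) use list-recoverable codes for parameterized set cover. Enlarging a gap by composing an instance with itself is standard; see Alekhnovich et al. (2001).

## 6. Consequences for Structure Search

Fix $\epsilon\in(0,1/2)$. We first consider algorithms that return only a graph, so that the tables may be exponentially large.

**Corollary 12.** *Unless P = NP, no polynomial time algorithm can take every data set on which some TAN has loss 0, and return a structure $G$ with $L(G)<\ln2-\epsilon$ that meets one of these conditions:*

*a) $H(G)$ has at most $n^{2-\epsilon}$ edges;*

*b) $G$ is subperfect and has at most $n^{1-\epsilon}$ parents per node;*

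*c) $G$ has at most $n^{1/2-\epsilon}$ parents per node.*

Proof: By Lemma 2(a), each condition implies that $H(G)$ has at most $n^{2-\epsilon/2}$ edges for large $n$. Run the algorithm, within its time bound, on the data set of Theorem 8 for $\epsilon/2$. Accept if the predictors active in $H(G)$ number fewer than $K^m$ and form a sufficient set. This takes polynomial time. The proof of Theorem 8 shows that solvable instances are accepted, and (10) shows that no others are. $\square$

The exponents in a) and b) are optimal, since the complete structure is subperfect and always has loss 0 on such data. Indeed, linear programming finds a separating LR model with all $\binom n2$ pairwise terms in polynomial time.

Feelders and Ivanovs select structures by AIC. Define

$$\mathrm{cost}(G)=N\,L(G)+\lambda\dim(G),\qquad 1\le\lambda\le\ln N,$$

where $\dim(G)$ is either $|\mathcal S(G)|$ or the number of network parameters. This includes AIC and BIC. For these scores we need no restriction on the structure.

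**Corollary 13.** *It is NP-hard to distinguish data sets on which some FAN has cost at most $N^\epsilon$ from data sets on which every structure has cost at least $(\ln2-\epsilon)N$.*

Proof: We may assume $\epsilon\le1/4$. Repeat the data set of Theorem 8 until $N\ge n^{2/\epsilon}$; its length remains polynomial in $n$. In the solvable case, some FAN has cost at most $4n\ln N\le N^\epsilon$ for large $n$.

In the unsolvable case, Theorem 8(b) applies unless $H(G)$ has more than $n^{7/4}$ edges. If it does, $pa(0)$ or some $\phi(i)$ has more than $n^{1/3}$ elements, and so $\dim(G)\ge2^{n^{1/3}}>N$. $\square$

For comparison, the structure without arcs has cost at most $N\ln2+\lambda(n+1)$ on every data set.

Finally we turn to classification error, counting a record as correct when $yF(\mathbf x)>0$.

**Corollary 14.** *Unless NP = RP, TAN classifiers are not PAC learnable in polynomial time by any algorithm that outputs a Bayesian network on $X_0,\dots,X_n$ with explicit tables.*

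Proof: We use the argument of Pitt and Valiant (1988). Run the learner, within its time bound, on the uniform distribution over the records of Theorem 8, asking for error below $1/N$. Accept if its output classifies every record correctly.

In the solvable case the labels are those of a TAN. Its parameters can be taken to be rationals of polynomial length, by applying Lemma 2(b) to $(\ln 2)F$. So we accept with high probability.

In the unsolvable case, the tables of the output have polynomial size, so each node has $O(\log n)$ parents. Its log odds thus respect a graph with $O(n\log^2n)$ edges. If all records were classified correctly, large multiples of these log odds would respect the same graph and have loss near zero. This contradicts Theorem 8(b), so we never accept. $\square$

## 7. Conclusion

The mapping to logistic regression makes it easy to score a subperfect structure. We have shown that finding a good structure is NP-hard, even when a matching fits the data perfectly, nearly quadratically many interacting pairs are allowed, and any fixed improvement on a coin counts as success. The exponents for the number of pairs, and for the number of parents in a subperfect network, are optimal. We do not know whether the exponent $1/2$ for arbitrary networks can be raised to 1.

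The results concern the conditional loglikelihood and exact consistency; they do not give hardness for a constant error rate. They also use an attribute distribution that is not generated by the FAN, and coefficients that grow with $n$. Guarantees for discriminative structure search will need assumptions that exclude such instances. It is not enough that the conditional distribution can be fitted in FAN space.

## References

Alekhnovich, M., Buss, S., Moran, S., & Pitassi, T. (2001). Minimum propositional proof length is NP-hard to linearly approximate. *Journal of Symbolic Logic*, 66, 171–191.

Amaldi, E., & Kann, V. (1998). On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 237–260.

Carvalho, A. M., Roos, T., Oliveira, A. L., & Myllymäki, P. (2011). Discriminative learning of Bayesian networks via factorized conditional log-likelihood. *Journal of Machine Learning Research*, 12, 2181–2210.

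Cheraghchi, M. (2009). Capacity achieving codes from randomness condensers. arXiv:0901.1866.

Chickering, D. M., Heckerman, D., & Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5, 1287–1330.

Chow, C. K., & Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 462–467.

Condon, A. (1993). The complexity of the max word problem and the power of one-way interactive proof systems. *Computational Complexity*, 3, 292–305.

Feelders, A., & Ivanovs, J. (n.d.). *Discriminative structure learning of Bayesian network classifiers through logistic regression*. Manuscript, Utrecht University.

Foster, D., Karloff, H., & Thaler, J. (2015). Variable selection is hard. *Conference on Learning Theory*. arXiv:1412.4832.

Friedman, N., Geiger, D., & Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, 29, 131–163.

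Greiner, R., Su, X., Shen, B., & Zhou, W. (2005). Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59, 297–322.

Grossman, D., & Domingos, P. (2004). Learning Bayesian network classifiers by maximizing conditional likelihood. *International Conference on Machine Learning* (pp. 361–368).

Guruswami, V., Umans, C., & Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), article 20.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations*, 85–103. Plenum.

Lin, B., & Zheng, X. (2026). Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623.

Lipton, R. J. (1990). Efficient checking of computations. *Symposium on Theoretical Aspects of Computer Science* (pp. 207–215).

Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79, 144–151.

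Meshi, O., Eban, E., Elidan, G., & Globerson, A. (2013). Learning max-margin tree predictors. *Uncertainty in Artificial Intelligence*. arXiv:1309.6847.

Peharz, R., & Pernkopf, F. (2012). Exact maximum margin structure learning of Bayesian networks. *International Conference on Machine Learning*. arXiv:1206.6431.

Pernkopf, F., & Bilmes, J. A. (2010). Efficient heuristics for discriminative structure learning of Bayesian network classifiers. *Journal of Machine Learning Research*, 11, 2323–2360.

Pitt, L., & Valiant, L. G. (1988). Computational limitations on learning from examples. *Journal of the ACM*, 35, 965–984.

Roos, T., Wettig, H., Grünwald, P., Myllymäki, P., & Tirri, H. (2005). On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59, 267–296.

Roth, W., & Pernkopf, F. (2020). Differentiable TAN structure learning for Bayesian network classifiers. arXiv:2008.09566.

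Shoup, V. (1990). New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 435–447.

Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. *Symposium on Foundations of Computer Science* (pp. 465–474).
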